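# A Short Proof of High-Probability No-Regret Learning in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner in an adversarial Markov decision process faces a loss function that changes at every step, and under bandit feedback it sees only the loss it pays. For uniformly ergodic processes, Ghasemi, Hashemi, Vikalo, and Topcu introduced the algorithm O-REPS-IX and gave a high-probability regret bound of $\tilde{\mathcal O}((T|\mathcal S||\mathcal A|)^{2/3}\sqrt\tau)$, where $T$ is the horizon, $\mathcal S$ and $\mathcal A$ are the state and action spaces, and $\tau$ is the mixing time. We give a short, self-contained proof of their theorem, with the same algorithm, parameters, and logarithmic factors. It combines one inequality that holds on every trajectory with one exponential-moment bound. Sharpening a single step shows that, with different parameters, the same algorithm has regret $\tilde{\mathcal O}(\sqrt{\tau T|\mathcal S||\mathcal A|})$ with high probability. This answers a question left open in their paper.

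## 1 INTRODUCTION

Markov decision processes (MDPs) describe a learner whose actions affect both its present loss and its future states. In an adversarial MDP (A-MDP) [6], the transition law is fixed but the losses form an arbitrary sequence. Performance is measured by the regret against the best stationary policy. Under bandit feedback, loss estimates can have large variance, so a bound on the expected regret says little about an individual run.

Ghasemi et al. [7] addressed this issue for uniformly ergodic A-MDPs with *online relative-entropy policy search with implicit exploration* (O-REPS-IX). Their analysis splits the regret into five terms and controls them with eleven lemmas and four concentration events. We know of no other proof of their theorem.

**Contribution.** We replace that decomposition with a single comparison. The conditional law of the learner's state-action pair at time $t$ is compared directly with the mirror descent iterate that has already seen the loss estimate of time $t$.

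- We prove Theorem 1 of [7] from three short lemmas, two of which are deterministic. The only results we quote are Pinsker's inequality and the Pythagorean inequality for relative entropy.
- We prove a concentration bound for implicit exploration that allows signed weights and delayed conditioning. One application of it replaces all four concentration events.
- As a separate addition, we retune O-REPS-IX to obtain $\tilde{\mathcal O}(\sqrt T)$ regret with high probability, as asked in Remark 1 of [7]. The proof of Theorem 1 does not use this part.

## 2 RELATED WORK

### 2.1 BANDITS AND EPISODIC A-MDPS

Implicit exploration is due to Kocák et al. [13]. Neu [15] proved its basic concentration inequality, for nonnegative weights and no delay, and our Lemma 3 is a variant of that result. We handle the delay by splitting time into residue classes, as Hoeffding [9] did for $m$-dependent sums.

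Zimin and Neu [18] analyzed online mirror descent (OMD) over occupancy measures in episodic A-MDPs. Jin et al. [10] obtained high-probability bounds with unknown transitions, and Li and Tsuchiya [14] recently reached the minimax rate there up to logarithmic factors.

Comparing with an iterate that looks ahead is the be-the-leader idea [12]. György and Joulani [8] used it for delayed bandits, and Jin et al. [11] for delayed episodic A-MDPs. Our use of the Hellinger distance in Theorem 2 is related to the local-norm analysis of delays by van der Hoeven et al. [17].

### 2.2 UNIFORMLY ERGODIC A-MDPS

Even-Dar et al. [6] treated full feedback and showed that a learner whose policy changes slowly stays near stationarity. Versions of this argument for occupancy measures appear in [5, 1, 7], and our Lemma 2 is another. Neu et al. [16] introduced the delayed estimator for bandit feedback. They assume that all stationary probabilities are at least some $\beta>0$. Dai et al. [4] studied communicating MDPs, for which the optimal dependence on the horizon is $T^{2/3}$. To our knowledge, Theorem 2 is the first high-probability $\tilde{\mathcal O}(\sqrt T)$ bound for bandit feedback under uniform ergodicity alone.

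Table 1: Regret bounds for uniformly ergodic A-MDPs with bandit feedback. Here $K$ is the number of state-action pairs.

| Reference | Regret Bound | Regret Type |
|---|---|---|
| [16] | $\tilde{\mathcal O}(\sqrt{\tau^3T\lvert\mathcal A\rvert/\beta})$ | Expected, for large $T$ |
| [7], reproved as Theorem 1 | $\tilde{\mathcal O}((TK)^{2/3}\sqrt\tau)$ | Expected and high probability |
| Theorem 2 | $\tilde{\mathcal O}(\sqrt{\tau TK})$ | Expected and high probability |

## 3 BACKGROUND AND PRELIMINARY

Distributions are row vectors, $\mathbf 1$ is the all-ones vector, and inequalities between vectors hold coordinatewise. The total variation distance is
$$d(p,p')=\tfrac12\|p-p'\|_1=\max_{0\le f\le \mathbf 1}\langle p-p',f\rangle .$$
It does not increase when $p$ and $p'$ are multiplied by the same stochastic matrix. We use two standard facts about the relative entropy $D(p\|p')=\sum_xp(x)\log\frac{p(x)}{p'(x)}$ on a finite set; see [3] and [2, Section 11.6].

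- *Pinsker's inequality:* $D(p\|p')\ge2d(p,p')^2$.
- *Pythagorean inequality:* if $p'$ minimizes $D(\cdot\|r)$ over a closed convex set of distributions and the minimum is finite, then $D(u\|r)\ge D(u\|p')+D(p'\|r)$ for every $u$ in that set.

### 3.1 MARKOV DECISION PROCESS

The setting is that of [7]. The spaces $\mathcal S$ and $\mathcal A$ are finite, the transition function $\mathcal P$ is known, and the initial state is fixed. Put $\mathcal X=\mathcal S\times\mathcal A$ and $K=|\mathcal X|$. The losses $\ell_1,\dots,\ell_T\in[0,1]^{\mathcal X}$ are chosen in advance. At time $t$ the learner occupies the pair $x_t=(s_t,a_t)$ and observes $\ell_t(x_t)$. As is implicit in [7], we assume $T,K\ge2$.

A stationary stochastic policy $\pi$ induces a transition matrix $\mathcal P^\pi$ on $\mathcal S$.

**Definition 1.** *The MDP is uniformly ergodic with mixing time $\tau\ge1$ if $d(\nu\mathcal P^\pi,\nu'\mathcal P^\pi)\le e^{-1/\tau}d(\nu,\nu')$ for all policies $\pi$ and all state distributions $\nu,\nu'$.*

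We assume this throughout. A policy also induces the matrix $M^\pi(x,(s,a))=\mathcal P(s|x)\pi(a|s)$ on $\mathcal X$. A product $M^{\pi_1}\cdots M^{\pi_n}$ draws a state, applies $\mathcal P^{\pi_1}\cdots\mathcal P^{\pi_{n-1}}$, and then draws an action. Hence, for all distributions $p,p'$ on $\mathcal X$,
$$d(pM^{\pi_1}\cdots M^{\pi_n},\,p'M^{\pi_1}\cdots M^{\pi_n})\le e^{-(n-1)/\tau}.\tag{1}$$

Let $\pi_t$ be the learner's random policy at time $t$, and write $M_t=M^{\pi_t}$. Let $\mu_1$ be the law of $x_1$, and set $\mu_t=\mu_{t-1}M_t$. As in [7, Appendix D], the learner's loss and its *random regret* are
$$\mathcal L_T=\sum_{t=1}^T\langle\mu_t,\ell_t\rangle,\qquad \mathcal R_T=\mathcal L_T-\min_\pi\mathcal L_T(\pi),$$
where $\mathcal L_T(\pi)$ is the expected total loss of the fixed policy $\pi$. Fix a minimizer $\pi^*$. It is nonrandom because the losses are. Section 5.2 also treats the loss that the learner actually pays.

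### 3.2 OCCUPANCY MEASURE

Let $\Delta$ be the closed convex set of distributions $\rho$ on $\mathcal X$ such that $\sum_a\rho(s,a)=\sum_x\rho(x)\mathcal P(s|x)$ for all $s$. A distribution $\rho$ defines the policy $\pi^\rho(a|s)\propto\rho(s,a)$, which we take to be uniform at states of zero mass. For $\rho\in\Delta$, the constraints give $\rho M^{\pi^\rho}=\rho$.

Let $\rho^*\in\Delta$ be the stationary state-action distribution of $\pi^*$. By Definition 1, the law at time $t$ under $\pi^*$ is within distance $e^{-(t-1)/\tau}$ of $\rho^*$. Summing over $t$ gives
$$\sum_{t=1}^T\langle\rho^*,\ell_t\rangle\le\mathcal L_T(\pi^*)+1+\tau.\tag{2}$$

## 4 ONLINE RELATIVE-ENTROPY POLICY SEARCH WITH IMPLICIT EXPLORATION

We recall Algorithm 1 of [7]. It has parameters $\eta,\gamma>0$ and a window
$$N=1+\lceil\tau\log T\rceil,\qquad\text{so that}\qquad e^{-(N-1)/\tau}\le1/T .$$
It sets $\rho_1,\dots,\rho_{2N-1}$ to the uniform distribution on $\mathcal X$, which need not lie in $\Delta$. At time $t$ it draws $a_t$ from $\pi_t=\pi^{\rho_t}$. If $t\ge N$, it then performs the following two steps.

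### 4.1 ESTIMATING THE LOSS

Let $\mathbf e_x$ be the point mass at $x$. Put $q_N=\mu_N$, and $q_t=\mathbf e_{x_{t-N}}M_{t-N+1}\cdots M_t$ for $t>N$. In the notation of [7], $q_t(s,a)=\nu_{t|t-N}(s)\pi_t(a|s)$. The loss estimate is
$$\hat\ell_t(x)=\frac{\ell_t(x)\,\mathbb I\{x_t=x\}}{q_t(x)+\gamma}\in[0,1/\gamma].\tag{3}$$

### 4.2 POLICY UPDATE VIA OMD

The estimate determines the occupancy measure used $N$ steps later:
$$\rho_{t+N}=\arg\min_{\rho\in\Delta}\big\{\eta\langle\rho,\hat\ell_t\rangle+D(\rho\|\rho_{t+N-1})\big\}.\tag{4}$$

Let $\mathcal F_t=\sigma(x_1,\dots,x_t)$, with $\mathcal F_0$ trivial. Because of the delay, $\pi_1,\dots,\pi_t$ are $\mathcal F_{t-N}$-measurable. Therefore $q_t$ is the conditional law of $x_t$ given $\mathcal F_{t-N}$.

## 5 REGRET ANALYSIS

We state each lemma where it is used. The proofs of the lemmas are in the appendices.

### 5.1 BOUND ON THE RANDOM REGRET

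**Theorem 1** (Ghasemi et al. [7])**.** *Let $\delta\in(0,1)$ and*
$$\eta=(TK)^{-2/3}\sqrt{\log K},\qquad\gamma=(TK)^{-1/3}\sqrt{\tau\log T\log\tfrac1\delta}.$$
*There are universal constants $C,C'$ such that, with probability at least $1-4\delta$, O-REPS-IX satisfies*
$$\mathcal R_T\le C\,(TK)^{2/3}\sqrt{\tau\log K\log T\log\tfrac1\delta}+C'\tau\log T .$$

**Remark 1.** The statement is vacuous for $\delta\ge1/4$. For $\delta<1/4$, our proof gives probability $1-\delta$. It also repairs one step of [7], where the inequality of [15] is applied with the filtration generated by the history up to time $t-N+1$. The estimate $\hat\ell_t$ is in general not adapted to that filtration. Lemma 3 accounts for the delay at the cost of a factor $N$ in a lower-order term.

*Proof of Theorem 1.* The first two lemmas hold on every trajectory, for all $\eta,\gamma>0$.

**Lemma 1** (Mirror descent)**.** *We have $\sum_{t=N}^T\langle\rho_{t+N}-\rho^*,\hat\ell_t\rangle\le\frac{\log K}\eta$. Moreover, $d(\rho_{j-1},\rho_j)\le\frac\eta{4\gamma}$ for $2N<j\le T+N$.*

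**Lemma 2** (Tracking)**.** *For $3N\le t\le T$, we have $d(q_t,\rho_{t+N})\le\frac1T+\sum_{j=t-N+1}^{t+N}d(\rho_{j-1},\rho_j)$.*

Set $\varepsilon=\min\{1,\ 1/T+N\eta/\gamma\}$ and $w=\rho^*+\varepsilon\mathbf 1$. The two lemmas give $q_t\le\rho_{t+N}+\varepsilon\mathbf 1$ for $t\ge3N$. Since $\hat\ell_t\ge0$, the first part of Lemma 1 then yields
$$\sum_{t=3N}^T\langle q_t,\hat\ell_t\rangle\le\frac{\log K}\eta+\sum_{t=N}^T\langle w,\hat\ell_t\rangle.\tag{5}$$
The next lemma replaces $\hat\ell_t$ by $\ell_t$ on both sides at once.

**Lemma 3** (Concentration with signed weights)**.** *For $N\le t\le T$, let $v_t\in\mathbb R^{\mathcal X}$ be $\mathcal F_{t-N}$-measurable with $-q_t\le v_t\le\mathbf 1$. Then*
$$Z=\sum_{t=N}^T\langle v_t,\hat\ell_t-\ell_t\rangle-2\gamma KT\qquad\text{satisfies}\qquad\mathbb E\,e^{\gamma Z/N}\le1 .$$

Take $v_t=\frac12(w-q_t\mathbb I\{t\ge3N\})$, which is admissible because $0\le w\le2\cdot\mathbf 1$. By the definition of $Z$, inequality (5) reads
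$$\sum_{t=3N}^T\langle q_t,\ell_t\rangle\le\frac{\log K}\eta+\sum_{t=N}^T\langle w,\ell_t\rangle+4\gamma KT+2Z .$$
For $t\ge 3N$, both $\mu_t$ and $q_t$ are images of distributions under $M_{t-N+1}\cdots M_t$, so $d(\mu_t,q_t)\le1/T$ by (1). The left side is therefore at least $\mathcal L_T-3N$. By (2), the sum on the right is at most $\mathcal L_T(\pi^*)+1+\tau+\varepsilon KT$. Thus
$$\mathcal R_T\le\frac{\log K}\eta+(\varepsilon+4\gamma)KT+3N+1+\tau+2Z.\tag{6}$$
By Markov's inequality, $Z\le NL/\gamma$ with probability at least $1-\delta$, where $L=\log\frac1\delta$.

It remains to substitute the parameters. We may assume $\delta<1/4$, so that $L>1$. We may also assume $K\le T$, since otherwise $\mathcal R_T\le T\le(TK)^{2/3}$. Put $m=\tau\log T\ge\log2$. Then $N\le4m$ and $3N+1+\tau\le15m$, while
$$\frac{\log K}\eta=(TK)^{2/3}\sqrt{\log K},\qquad\gamma KT=(TK)^{2/3}\sqrt{mL},$$
$$\varepsilon KT\le(TK)^{2/3}\Big(1+4\sqrt{m\log K/L}\Big),\qquad\frac{NL}\gamma\le4(TK)^{1/3}\sqrt{mL}.$$
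Since $m$, $L$, and $\log K$ are all at least $\log2$, each of these four quantities is at most a universal multiple of $(TK)^{2/3}\sqrt{mL\log K}$. ∎

### 5.2 BOUNDS ON THE EXPECTED AND REALIZED REGRET

Define the realized regret by $\hat{\mathcal R}_T=\sum_{t=1}^T\ell_t(x_t)-\mathcal L_T(\pi^*)$.

**Corollary 1.** *Let $\delta<1/4$, and let $\mathcal G$ be any sub-$\sigma$-field. With the parameters of Theorem 1, each of $\mathbb E[\mathcal R_T|\mathcal G]$ and $\mathbb E[\hat{\mathcal R}_T|\mathcal G]$ obeys a bound of the form in that theorem with probability at least $1-\delta$. This includes $\hat{\mathcal R}_T$ itself and both expected regrets.*

*Proof.* By Jensen's inequality, $\mathbb E[Z|\mathcal G]$ satisfies the same exponential-moment bound as $Z$. The claim for $\mathcal R_T$ thus follows from (6).

For $\hat{\mathcal R}_T$ we may assume $\gamma\le1$, since otherwise $\hat{\mathcal R}_T\le T\le\gamma KT$. By (3), $\ell_t(x_t)=\langle q_t+\gamma\mathbf 1,\hat\ell_t\rangle$. So (5) gives
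$$\sum_{t=3N}^T\ell_t(x_t)\le\frac{\log K}\eta+\sum_{t=N}^T\langle w+\gamma\mathbf 1,\hat\ell_t\rangle .$$
Let $Z'$ be the variable of Lemma 3 for $v_t=(w+\gamma\mathbf 1)/3$. Using (2), we obtain
$$\hat{\mathcal R}_T\le\frac{\log K}\eta+(\varepsilon+7\gamma)KT+3N+1+\tau+3Z',$$
and we conclude as before. ∎

### 5.3 A SQUARE-ROOT BOUND ON THE RANDOM REGRET

The exponent $2/3$ arises because $\varepsilon$ is of order $N\eta/\gamma$. An error of order $\gamma$ suffices on average, provided that $4N\eta\le\gamma$.

**Theorem 2.** *Let $\delta\in(0,1)$, $\gamma=\sqrt{N\log(K/\delta)/(KT)}$, and $\eta=\gamma/(4N)$. There is a universal constant $C$ such that, with probability at least $1-\delta$, O-REPS-IX satisfies*
$$\mathcal R_T\le C\sqrt{\tau KT\log T\log(K/\delta)} .$$
*The same holds for each quantity in Corollary 1.*

*Proof.* We use one more deterministic estimate.

**Lemma 4** (Tracking on average)**.** *If $4N\eta\le\gamma$, then*
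$$\sum_{t=3N}^T\langle q_t-\rho_{t+N},\hat\ell_t\rangle\le3\gamma\sum_{t=3N}^T\langle\mathbf 1,\hat\ell_t\rangle+\frac{16N}\gamma .$$

Put $B=\gamma KT=N\log(K/\delta)/\gamma$. Since $N\le4\tau\log T$, it suffices to bound the regret by $\mathcal O(B)$. If $\gamma>1/3$, the regret is at most $T\le3B$.

Otherwise, Lemmas 1 and 4 give (5) with $\varepsilon=3\gamma\le1$ and an extra term $16N/\gamma$. The passage from (5) to (6) is unchanged. Hence, with probability at least $1-\delta$,
$$\mathcal R_T\le\frac N\gamma\Big(4\log K+16+2\log\frac1\delta\Big)+7\gamma KT+3N+1+\tau .$$
This is $\mathcal O(B)$, because $3N+1+\tau\le5N\le2N/\gamma$ and $\log(K/\delta)\ge\log2$. The proof of Corollary 1 applies with the same extra term. ∎

## 6 CONCLUSION AND FUTURE WORK

The high-probability guarantee for O-REPS-IX follows from the pathwise inequality (5) and one exponential moment. Measuring the movement of the iterates in Hellinger distance improves the rate to $\tilde{\mathcal O}(\sqrt{\tau TK})$ after retuning $\eta$ and $\gamma$. Both results use the transition function to compute $q_t$ and $\Delta$. Extending them to unknown transitions is a natural next step.

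## A LEMMAS FOR THEOREM 1

### A.1 PROOF OF LEMMA 1

Fix $t\ge N$, and write $p=\rho_{t+N-1}$ and $p'=\rho_{t+N}$. Up to an additive constant, the objective in (4) is $D(\rho\|r)$ for the distribution $r\propto p\,e^{-\eta\hat\ell_t}$. The Pythagorean inequality therefore gives
$$\eta\langle p'-u,\hat\ell_t\rangle+D(u\|p')+D(p'\|p)\le D(u\|p)\qquad\text{for all }u\in\Delta.\tag{7}$$
Since $D(u\|\rho_{2N-1})\le\log K$, induction on $t$ shows that all these divergences are finite. Taking $u=\rho^*$ and telescoping over $t$ proves the first claim.

For $t>N$ we have $p\in\Delta$, so we may take $u=p$ in (7):
$$D(p\|p')+D(p'\|p)\le\eta\langle p-p',\hat\ell_t\rangle.\tag{8}$$
The left side is at least $4d(p,p')^2$ by Pinsker's inequality. The right side is at most $(\eta/\gamma)\,d(p,p')$ by (3). This proves the second claim. ∎

### A.2 PROOF OF LEMMA 2

For $t-N\le j\le t$, put $r_j=\rho_jM_{j+1}\cdots M_t$, and consider the chain
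$$q_t,\quad r_{t-N},\ \dots,\ r_t=\rho_t,\quad\rho_{t+1},\ \dots,\ \rho_{t+N}.\tag{9}$$
By (1), $d(q_t,r_{t-N})\le1/T$. For $t-N<j\le t$ we have $j>2N$, so $\rho_j\in\Delta$ and $\rho_jM_j=\rho_j$. Thus $r_{j-1}$ and $r_j$ are the images of $\rho_{j-1}$ and $\rho_j$ under the same stochastic matrix $M_j\cdots M_t$. It follows that $d(r_{j-1},r_j)\le d(\rho_{j-1},\rho_j)$. The triangle inequality along (9) completes the proof. ∎

### A.3 PROOF OF LEMMA 3

We first show that, for $q\in[0,1]$ and $b\in[-q,1]$,
$$q\big(e^{\gamma b/(q+\gamma)}-1\big)\le\gamma b+2\gamma^2.\tag{10}$$
This is clear for $q=0$. For $q>0$, put $c=\gamma(1-b)\in[0,2\gamma]$. Since $e^y-1\le y/(1-y)$ for $y<1$, the left side is at most
$$\frac{\gamma qb}{q+c}=\gamma b+\gamma c\,\frac{-b}{q+c}\le\gamma b+\gamma c,$$
where the last step uses $-b\le q$. This proves (10).

Given $\mathcal F_{t-N}$, the pair $x_t$ has law $q_t$. Summing (10) over $x$, with $q=q_t(x)$ and $b=v_t(x)\ell_t(x)$, gives
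$$\mathbb E\big[e^{\gamma\langle v_t,\hat\ell_t\rangle}\,\big|\,\mathcal F_{t-N}\big]\le1+\gamma\langle v_t,\ell_t\rangle+2\gamma^2K\le e^{\gamma\langle v_t,\ell_t\rangle+2\gamma^2K}.$$
So the $\mathcal F_t$-measurable variable $Y_t=\exp(\gamma\langle v_t,\hat\ell_t-\ell_t\rangle-2\gamma^2K)$ satisfies $\mathbb E[Y_t|\mathcal F_{t-N}]\le1$.

For $i=1,\dots,N$, let $W_i$ be the product of the $Y_t$ with $N\le t\le T$ and $t\equiv i\pmod N$. Successive conditioning, starting from the last factor, gives $\mathbb EW_i\le1$. By the inequality of arithmetic and geometric means,
$$\mathbb E\,e^{\gamma Z/N}\le\mathbb E\big[(W_1\cdots W_N)^{1/N}\big]\le\frac1N\sum_{i=1}^N\mathbb EW_i\le1.\qquad∎$$

## B LEMMA FOR THEOREM 2

*Proof of Lemma 4.* Assume $T\ge3N$, since otherwise the sums are empty. The Hellinger distance $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ satisfies $H^2=2-2\sum_x\sqrt{p(x)p'(x)}$ and has the following standard properties.

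- (a) $H^2\le2d$, because $(\sqrt a-\sqrt b)^2\le|a-b|$.
- (b) $H^2\le D$, by $-\log y\ge1-y$ at $y=\sqrt{p'(x)/p(x)}$.
- (c) $H(pM,p'M)\le H(p,p')$ for stochastic $M$, because $\sqrt{(pM)(y)\,(p'M)(y)}\ge\sum_x\sqrt{p(x)p'(x)}\,M(x,y)$ by Cauchy–Schwarz.
- (d) $p(x)-p'(x)\le2\sqrt{p(x)}\,H(p,p')$, because $a^2-b^2\le2a(a-b)$.

Put $g_t=\hat\ell_t(x_t)=\langle\mathbf 1,\hat\ell_t\rangle$ and $G=\sum_{t=3N}^Tg_t$. By (3), $g_t\le1/\gamma$ and $g_t\sqrt{q_t(x_t)}\le\sqrt{g_t}$. Define
$$h_t=H(\rho_{t+N-1},\rho_{t+N})\quad(N<t\le T),\qquad z_t=\sqrt{2/T}+\sum_{i=t-2N+1}^th_i\quad(3N\le t\le T).$$
Measure the chain (9) in $H$, using (a) for its first link and (c) for the links between the $r_j$. This shows that both $H(q_t,\rho_{t+N-1})$ and $H(q_t,\rho_{t+N})$ are at most $z_t$.

Applying (b) and (d) to (8) gives $2h_t^2\le2\eta g_t\sqrt{\rho_{t+N-1}(x_t)}\,h_t$. Hence
$$h_t\le\eta g_t\sqrt{\rho_{t+N-1}(x_t)}.$$
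For $N<t<3N$, this is at most $\eta/\gamma$. For $t\ge3N$, we have $\sqrt{\rho_{t+N-1}(x_t)}\le\sqrt{q_t(x_t)}+z_t$, so $h_t\le\eta\sqrt{g_t}+(\eta/\gamma)z_t$.

Now take Euclidean norms over time. The bounds on $h_t$ and the definition of $z_t$ give, by the triangle inequality,
$$\|h\|_2\le\frac\eta\gamma\Big(\sqrt{2N}+\gamma\sqrt G+\|z\|_2\Big),\qquad\|z\|_2\le\sqrt2+2N\|h\|_2 .$$
Since $2N\eta/\gamma\le1/2$ and $N\ge2$, these imply
$$\|z\|_2\le2\sqrt2+\sqrt{2N}+\gamma\sqrt G\le4\sqrt N+\gamma\sqrt G .$$
Finally, (d) and Cauchy–Schwarz yield
$$\sum_{t=3N}^T\langle q_t-\rho_{t+N},\hat\ell_t\rangle\le2\sum_{t=3N}^Tz_t\sqrt{g_t}\le2\|z\|_2\sqrt G\le8\sqrt{NG}+2\gamma G\le3\gamma G+\frac{16N}\gamma.\qquad∎$$
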